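# A Short Proof of the Minimax Rate for Offline Dynamic Pricing under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Mun, Xu and Fan determined, up to logarithmic factors, the minimax decision error of offline pricing with a Hölder reward under covariate shift. We give a short, self-contained proof of both halves of their theorem. The main simplification is in the lower bound. In each cell of the context space we hide one favorable price, and a single application of the Cauchy–Schwarz inequality shows that any policy misses it at least half of the time. No packing, Fano inequality or Kullback–Leibler computation is needed. The argument also strengthens the theorem: the logarithmic factor in the upper bound is necessary, and its exact power is identified.

## 1 Introduction

**Data-generating Process** We work in the model of Mun, Xu and Fan [9]. A seller holds $n$ i.i.d. records $(\mathbf X_i,T_i,Y_i)$. The context $\mathbf X_i\in\mathcal X=[0,1]^d$ has law $P$. The treatment, or price, $T_i\in\mathcal T=[0,1]$ comes from a logging policy, and $\mu$ denotes the law of $(\mathbf X_i,T_i)$. Potential rewards $Y(t)$ lie in $[0,1]$, and only $Y_i=Y_i(T_i)$ is recorded. The individualized dose–response function (IDRF) is $f(\mathbf x,t)=\mathbb E[Y(t)\mid \mathbf X=\mathbf x]$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $B_h(\mathbf x)$ is its closed ball.

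**Assumption 1** (Hölder continuity). *For some $\beta\in(0,1]$ and $C_{\mathrm H}>0$, we have $|f(\mathbf z)-f(\mathbf z')|\le C_{\mathrm H}\|\mathbf z-\mathbf z'\|^\beta$ for all $\mathbf z,\mathbf z'\in\mathcal X\times\mathcal T$.*

The sub-Gaussian condition also listed in [9] holds automatically for rewards in $[0,1]$.

**Assumption 2** (Weak unconfoundedness). *For each $t$, the variables $Y_i(t)$ and $T_i$ are independent given $\mathbf X_i$.*

As in [9], this assumption enters only through the identity $\mathbb E[Y_i\mid\mathbf X_i,T_i]=f(\mathbf X_i,T_i)$.

**Off-policy Learning under Covariate Shift** The seller now enters a market with the same IDRF but with context law $Q$. A policy $\pi$ assigns a treatment $\pi(\mathbf x)$ that is a measurable function of $\mathbf x$, the records, and possibly an independent random seed. Its value is $V(\pi)=\mathbb E f(\mathbf X^Q,\pi(\mathbf X^Q))$, where $\mathbf X^Q\sim Q$ is a fresh context. Relative to an optimal policy $\pi^*$, its suboptimality gap is

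$$
V(\pi^*)-V(\pi)=\int \mathbb E\Big[\max_{t\in\mathcal T}f(\mathbf x,t)-f(\mathbf x,\pi(\mathbf x))\Big]\,dQ(\mathbf x). \tag{1}
$$

The main theorem of [9], Theorem 2 there, gives the minimax order of (1). It concerns non-private data, so the privacy extension in [9] plays no role here.

**Previous Approaches** The only earlier proof of this theorem that we know is the original one. Its upper bound combines pessimism [7, 12] with the analysis of local averages under covariate shift [11]. Its lower bound is related to those for transfer learning in bandits [3] and online pricing [14]. It puts bumps of unknown sign at one common price, which is chosen from the policy by a pigeonhole argument. It then selects a Varshamov–Gilbert packing of sign patterns, locates the optimal treatments, rounds the policy toward a grid, bounds source and target divergences, and applies Fano's inequality. Twelve auxiliary statements, numbered 9–20 in [9], support these steps.

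**Our Contribution** We make every bump positive and let its *price* be the unknown, independently in each context cell. A policy loses whenever it misses the bump, so the gap can be bounded one context at a time by a second-moment computation. The packing, the pigeonhole step, the rounding and the divergence bounds all disappear. Covariate shift is produced by a two-valued periodic weight in one coordinate. Because a bump has many possible locations, the lower bound also gains a logarithmic factor.

Our upper bound follows the route of [9] in condensed form. It also covers two points that the argument there leaves open: the confidence bound must hold at a data-dependent treatment, and the window around the optimal treatment may be empty.

The individual devices are known. Hiding one good action per context is the needle-in-a-haystack construction of Slivkins [13], after Auer et al. [2]. Averaging one coordinate at a time is Assouad's idea [1]. Our testing inequality is the $\chi^2$ case of Guntuboyina [4, Example II.8], which we reprove in one line. Thinning the source law near the bumps goes back to Kpotufe and Martinet [8]. For Hölder optimization without contexts, Paquier et al. [10] obtained the exact logarithmic factor by a Fano-type argument. Our contribution is to combine these ideas into a short proof for the present model. Apart from elementary facts, the only result we quote without proof is Hoeffding's inequality.

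## 2 Pricing policy and its minimax rate

For a bandwidth $h>0$, define the window of records near $(\mathbf x,t)$ and its size by

$$
W_h(\mathbf x,t)=\{i:\|\mathbf X_i-\mathbf x\|\vee|T_i-t|\le h\},\qquad N_h(\mathbf x,t)=|W_h(\mathbf x,t)|.
$$

The pessimistic estimator of [9] is

$$
\tilde f_h(\mathbf x,t)=\frac{1}{N_h(\mathbf x,t)}\sum_{i\in W_h(\mathbf x,t)}Y_i-\sqrt{\frac{2\log 2n}{N_h(\mathbf x,t)}}-C_{\mathrm H}h^\beta \tag{2}
$$

if the window is nonempty, and $\tilde f_h(\mathbf x,t)=0$ otherwise.

**Proposition 1** (Pessimism at all treatments). *Let Assumptions 1 and 2 hold, and fix $\mathbf x\in\mathcal X$. With probability at least $1-1/(8n^2)$, simultaneously for all $t\in\mathcal T$,*

$$
0\le f(\mathbf x,t)-\tilde f_h(\mathbf x,t)\le 2C_{\mathrm H}h^\beta+4\sqrt{\frac{\log 2n}{N_h(\mathbf x,t)+1}}. \tag{3}
$$

Appendix B contains the proof. The function $\tilde f_h(\mathbf x,\cdot)$ takes finitely many values, and the pricing policy picks

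$$
\hat\pi_h(\mathbf x)\in\arg\max_{t\in\mathcal T}\tilde f_h(\mathbf x,t).
$$

Any measurable choice is allowed, including the smallest maximizer prescribed in [9] whenever there is one.

The guarantee rests on the two coverage conditions of [9], the first of which originates in [8].

**Assumption 3** (Transfer exponent). *For some $\alpha\ge0$ and $C_\alpha,\bar h>0$,*

$$
P(B_h(\mathbf x))\ge C_\alpha h^\alpha Q(B_h(\mathbf x))\qquad\text{for all }\mathbf x\in\operatorname{supp}(Q),\ 0<h\le\bar h.
$$

**Assumption 4** (Near-optimal treatment exploration). *For some $\zeta\in(0,1]$, every $\mathbf x\in\operatorname{supp}(P)$ admits a maximizer $t^\dagger$ of $f(\mathbf x,\cdot)$ with*

$$
\mu\big(B_h(\mathbf x)\times[t^\dagger-h,t^\dagger+h]\big)\ge 2\zeta h\,P(B_h(\mathbf x))\qquad\text{for all }0<h\le 1/2.
$$

We omit $\zeta=0$, for which the theorem is vacuous.

**Theorem 2.** *Let $\gamma=2\beta+\alpha+d+1$. There are constants $C_1,c_1>0$, depending only on $d,\alpha,\beta,C_{\mathrm H},C_\alpha$, for which the following hold.*

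*(i) Under Assumptions 1–4, for every $0<h\le\min\{\bar h,1/2\}$,*

$$
V(\pi^*)-V(\hat\pi_h)\le 2C_{\mathrm H}h^\beta+\sqrt{\frac{2^{d+3}\log 2n}{C_\alpha\,\zeta n\,h^{\alpha+d+1}}}+\frac1{8n^2}. \tag{4}
$$

*In particular, once $n$ is so large that $h_n=(\log(2n)/(\zeta n))^{1/\gamma}$ is at most $\min\{\bar h,1/2\}$,*

$$
V(\pi^*)-V(\hat\pi_{h_n})\le C_1\Big(\frac{\log 2n}{\zeta n}\Big)^{\beta/\gamma}. \tag{5}
$$

*(ii) Fix the constants in Assumptions 1–4, with $C_\alpha\bar h^\alpha\le1$, and let $\zeta n>1$. Every policy $\pi$ has an instance satisfying the assumptions with these constants on which*

$$
V(\pi^*)-V(\pi)\ge c_1\Big(\frac{\log(e\zeta n)}{\zeta n}\Big)^{\beta/\gamma}\ge c_1(\zeta n)^{-\beta/\gamma}. \tag{6}
$$

Appendix C contains the proof. Bounds (5) and (6) give the two assertions of [9, Theorem 2]. The normalization $C_\alpha\bar h^\alpha\le1$ says only that Assumption 3 allows $P=Q$. It includes the range used for the lower bound in [9], namely $C_\alpha\le1$ and radii at most $1$.

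If $\zeta$ is fixed, or more generally $\zeta\ge n^{-1+\delta}$ for a fixed $\delta>0$, then (5) and (6) match up to constants. The minimax rate is then exactly $(\log n/(\zeta n))^{\beta/\gamma}$.

## A Technical lemma

**Lemma 3** (Hoeffding [6]). *If $U_1,\dots,U_N$ are independent and take values in $[0,1]$, then for every $v>0$,*

$$
\Pr\Big(\Big|\frac1N\sum_{i=1}^N(U_i-\mathbb EU_i)\Big|>v\Big)\le2e^{-2Nv^2}.
$$

## B Proof of Proposition 1

Condition on all pairs $(\mathbf X_i,T_i)$. Since $\mathbf x$ is fixed, a nonempty window $W=W_h(\mathbf x,t)$ is determined by its smallest and largest treatment. Hence at most $n^2$ nonempty windows occur as $t$ varies. By Lemma 3, each of them satisfies

$$
\Big|\frac1{|W|}\sum_{i\in W}\big(Y_i-f(\mathbf X_i,T_i)\big)\Big|\le\sqrt{\frac{2\log 2n}{|W|}}
$$

except with probability at most $2(2n)^{-4}$. So all of them do, except with probability at most $1/(8n^2)$.

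Work on this event, and write $N=N_h(\mathbf x,t)$. Suppose first that $N\ge1$. Every $i$ in the window has $|f(\mathbf X_i,T_i)-f(\mathbf x,t)|\le C_{\mathrm H}h^\beta$. The average in (2) is therefore within $b=\sqrt{2\log(2n)/N}+C_{\mathrm H}h^\beta$ of $f(\mathbf x,t)$. Thus $0\le f-\tilde f_h\le2b$ at $(\mathbf x,t)$, and (3) follows from $1/N\le2/(N+1)$.

If $N=0$, then $f-\tilde f_h=f\in[0,1]$ at $(\mathbf x,t)$, and (3) holds because $4\sqrt{\log 2n}>1$. ∎

## C Proof of Theorem 2

### C.1 Proof of the upper bound

Fix $\mathbf x\in\operatorname{supp}(Q)$. Assumption 3 implies $\mathbf x\in\operatorname{supp}(P)$, so Assumption 4 supplies an optimal treatment $t^\dagger$. By these two assumptions, $N=N_h(\mathbf x,t^\dagger)$ is $\mathrm{Bin}(n,p)$ with

$$
p\ge2C_\alpha\zeta h^{\alpha+1}Q(B_h(\mathbf x))>0.
$$

A classical computation (cf. [5, Lemma 4.1]) gives

$$
\mathbb E\frac1{N+1}=\int_0^1\mathbb E\,v^N\,dv=\int_0^1(1-p+pv)^n\,dv\le\frac1{np}.
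$$

On the event of Proposition 1,

$$
f(\mathbf x,\hat\pi_h(\mathbf x))\ge\tilde f_h(\mathbf x,\hat\pi_h(\mathbf x))\ge\tilde f_h(\mathbf x,t^\dagger),
$$

so the loss at $\mathbf x$ is at most the right side of (3) at $t^\dagger$. Off that event it is at most $1$. By Jensen's inequality,

$$
\mathbb E\big[f(\mathbf x,t^\dagger)-f(\mathbf x,\hat\pi_h(\mathbf x))\big]\le2C_{\mathrm H}h^\beta+\sqrt{\frac{8\log 2n}{C_\alpha\zeta n\,h^{\alpha+1}Q(B_h(\mathbf x))}}+\frac1{8n^2}. \tag{7}
$$

Partition $\mathcal X$ into at most $(2/h)^d$ cubes of side at most $h$. The cube $A$ containing $\mathbf x$ lies in $B_h(\mathbf x)$, so

$$
\int\frac{dQ(\mathbf x)}{Q(B_h(\mathbf x))}\le\sum_{A:\,Q(A)>0}\frac{Q(A)}{Q(A)}\le(2/h)^d.
$$

Integrating (7) against $Q$ and using Jensen's inequality again proves (4). At $h=h_n$ the first two terms of (4) are constant multiples of $h_n^\beta$, and $1/(8n^2)\le h_n^\gamma\le h_n^\beta$. This proves (5). ∎

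### C.2 Proof of the lower bound: outline

Appendix C.3 builds a grid with $m^d$ context cells and $m$ price intervals. In each context cell, the reward is raised in one price interval. Appendix C.4 shows that, for a suitable $m$, a policy finds that interval with probability at most $1/2$ on average. Appendix C.5 checks the assumptions.

### C.3 Construction of problem instances

**Grid.** Set $a=1/2$ if $\alpha=0$, and $a=\min\{1/2,(2C_\alpha)^{-1/\alpha}\}$ if $\alpha>0$. Let $m\ge16$ be an integer, specified in (10), and put $s=a/m$. Divide $[0,a)$ into the intervals $I_k=[(k-1)s,ks)$, $k\in[m]$, with midpoints $t_k$. Their $d$-fold products are the context cells, with centers $\mathbf x_j$, $j\in[m^d]$.

**Contexts and treatments.** Let $w$ be the $s$-periodic function equal to $m^{-\alpha}$ on the middle half of each $I_k$ and to $2-m^{-\alpha}$ on the rest. Its mean over a period is $1$. Define the laws as follows.

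- $Q$ is uniform on $[0,a]^d$.
- $P$ has density $w(x^{(1)})$ with respect to $Q$, where $x^{(1)}$ is the first coordinate of $\mathbf x$.
- The logged treatment is independent of the context, with density $2\zeta$ on $[0,1/2]$ and $2(1-\zeta)$ on $(1/2,1]$.

**Rewards.** With $c=\min\{C_{\mathrm H},1/2\}$, define the bumps

$$
g_{j,k}(\mathbf z)=c\,\big(s/4-\|\mathbf z-(\mathbf x_j,t_k)\|\big)_+^\beta .
$$

Their supports are disjoint, and $0\le g_{j,k}\le m^{-\beta}/2$. For $\theta=(\theta_j)\in[m]^{m^d}$, set

$$
f_\theta=\frac12+\sum_jg_{j,\theta_j},\qquad Y(t)=\mathbb 1\{U\le f_\theta(\mathbf X,t)\},
$$

where $U$ is uniform on $[0,1]$ and independent of $(\mathbf X,T)$. The IDRF is then $f_\theta$.

**Lemma 4.** *For every $\theta$, this instance satisfies Assumptions 1–4 with the prescribed constants.*

The proof is in Appendix C.5. The support of $g_{j,k}$ is $B_{s/4}(\mathbf x_j)\times[t_k-s/4,t_k+s/4]$. Its $\mu$-mass is $m^{-\alpha}(2m)^{-d}\cdot\zeta s\le\zeta m^{-\alpha-d-1}$. Therefore

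$$
4\int g_{j,k}^2\,d\mu\le\zeta m^{-\gamma}. \tag{8}
$$

### C.4 Application of the Cauchy–Schwarz inequality

Draw $\theta$ uniformly at random. Fix a policy $\pi$, a cell $j$, and a context $\mathbf x\in B_{s/8}(\mathbf x_j)$.

**The probability of finding the bump.** Condition on all coordinates of $\theta$ except $\theta_j$. Let $\mathbb P_k$ be the law of the records and the seed when $\theta_j=k$. Let $\mathbb P_0$ be their law when the bump in cell $j$ is deleted. Under $\mathbb P_0$, rewards in that cell are fair coin flips. Hence

$$
L_k:=\frac{d\mathbb P_k}{d\mathbb P_0}=\prod_{i=1}^n\big(1+2(2Y_i-1)\,g_{j,k}(\mathbf X_i,T_i)\big),
$$

and independence together with (8) gives

$$
\mathbb E_0L_k^2=\Big(1+4\int g_{j,k}^2\,d\mu\Big)^n\le\exp(\zeta n\,m^{-\gamma}).
$$

The events $A_k=\{\pi(\mathbf x)\in I_k\}$ are disjoint. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\Pr\big(\pi(\mathbf x)\in I_{\theta_j}\big)&=\frac1m\sum_{k=1}^m\mathbb E_0[L_k\mathbb 1_{A_k}]\\
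&\le\frac1m\Big(\sum_{k=1}^m\mathbb E_0L_k^2\Big)^{1/2}\Big(\sum_{k=1}^m\mathbb P_0(A_k)\Big)^{1/2}
\le\sqrt{\frac{\exp(\zeta n\,m^{-\gamma})}{m}}.
\end{aligned}\tag{9}
$$

This bound does not depend on the other coordinates of $\theta$, so it also holds unconditionally.

**Choice of $m$.** Put $u=\zeta n>1$ and $\ell=\log(eu)\in[1,u]$, and take

$$
m=\big\lceil16\,(u/\ell)^{1/\gamma}\big\rceil,\qquad\text{so that}\qquad16\le m\le17\,(u/\ell)^{1/\gamma}. \tag{10}
$$

Since $\ell\le\sqrt{eu}$ and $\gamma\ge1$, we have $m^\gamma\ge16u/\ell\ge\sqrt{eu}$, that is, $\ell\le2\gamma\log m$. Consequently

$$
u\,m^{-\gamma}\le16^{-\gamma}\ell\le2\gamma\,16^{-\gamma}\log m\le\tfrac12\log m,
$$

and the right side of (9) is at most $m^{-1/4}\le1/2$.

**Conclusion.** At the context $\mathbf x$, the treatment $t_{\theta_j}$ has mean reward at least $1/2+c(s/8)^\beta$. Every treatment outside $I_{\theta_j}$ has mean reward exactly $1/2$. Averaged over $\theta$, the integrand in (1) is therefore at least $\frac c2(s/8)^\beta$ on $\bigcup_jB_{s/8}(\mathbf x_j)$. This set has $Q$-measure $4^{-d}$, and the integrand is nonnegative elsewhere. Hence some $\theta$ satisfies

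$$
V(\pi^*)-V(\pi)\ge\frac{c}{2\cdot4^{d}}\Big(\frac a{8m}\Big)^\beta\ge\frac{c}{2\cdot4^{d}}\Big(\frac a{136}\Big)^\beta\Big(\frac{\log(e\zeta n)}{\zeta n}\Big)^{\beta/\gamma}.
$$

By Lemma 4 this instance is admissible, which proves (6). ∎

### C.5 Proof of Lemma 4

*Assumptions 1 and 2.* The inequality $|y^\beta-z^\beta|\le|y-z|^\beta$ for $y,z\ge0$ shows that each bump is $\beta$-Hölder with constant $c\le C_{\mathrm H}$. As the supports are disjoint, $f_\theta=1/2+\max_jg_{j,\theta_j}$, which has the same Hölder constant. Unconfoundedness holds because $T$ is independent of $(\mathbf X,U)$.

*Assumption 3.* If $\alpha=0$, then $P=Q$ and $C_\alpha\le1$. Now let $\alpha>0$, so that $C_\alpha a^\alpha\le1/2$. Take $\mathbf x\in[0,a]^d$ and $0<h\le\bar h$. The ratio $P(B_h(\mathbf x))/Q(B_h(\mathbf x))$ is the average of $w$ over

$$
J=[x^{(1)}-h,\,x^{(1)}+h]\cap[0,a],
$$

an interval of length at least $\min\{h,a\}$. There are three cases.

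- If $h\le s$, the average is at least $\min w=m^{-\alpha}\ge C_\alpha s^\alpha\ge C_\alpha h^\alpha$.
- If $s<h\le a$, then $J$ contains $\lfloor|J|/s\rfloor\ge|J|/(2s)$ disjoint intervals of length $s$, on each of which $w$ has mean $1$. The average is at least $1/2\ge C_\alpha h^\alpha$.
- If $h>a$, then $J=[0,a]$ and the average is $1\ge C_\alpha\bar h^\alpha\ge C_\alpha h^\alpha$.

*Assumption 4.* We have $f_\theta(\mathbf x,t)\ge1/2$, with equality for $t\ge1/2$. So for every $\mathbf x$, the continuous function $f_\theta(\mathbf x,\cdot)$ has a maximizer $t^\dagger\in[0,1/2]$. For $h\le1/2$, the interval $[t^\dagger-h,t^\dagger+h]$ meets $[0,1/2]$ in length at least $h$. The logged treatment therefore falls in it with probability at least $2\zeta h$, independently of the context. ∎
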